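Claude

*Autonomous unpublished manuscript*

# ON THE LIMITS OF THE FRANK-WOLFE THEOREM UNDER CONVEX QUADRATIC CONSTRAINTS

**ABSTRACT**

Luo and Zhang proved that a quadratic function attains its finite infimum over a region defined by one convex quadratic inequality and finitely many linear ones, and showed that this can fail with two convex quadratic inequalities. We determine exactly when it fails. There are two obstructions: an intersection of constraint boundaries may have a flat asymptote, or one constraint may be curved while another is parabolic along directions that leave the first unchanged. On a region with two convex quadratic inequalities and any linear ones, every quadratic function bounded below attains its infimum if and only if neither obstruction is present. For any number of convex quadratic inequalities, the absence of both is necessary and sufficient for attainment to hold on every subsystem, with arbitrary linear constraints added. Minimal failing systems can be arbitrarily large. Finally, for any number of such inequalities, every cubic polynomial bounded below on the region attains its infimum if and only if the region has dimension at most two or is polyhedral outside a ball.

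KEY WORDS: Frank-Wolfe theorem, attainment, convex quadratic inequalities, asymptotes, cubic optimization.

## 1 Introduction

This paper asks which convex quadratic constraints guarantee that a finite optimal value is attained. We study the problem

$$\text{minimize } f_0(x)\quad\text{subject to}\quad x\in X:=\{x\in P:\ f_i(x)\le 0,\ i=1,\dots,m\},\tag{1.1}$$

where $P\subseteq\Re^n$ is a polyhedron and

$$f_i(x)=x^TQ_ix+q_i^Tx+c_i,\qquad i=1,\dots,m,$$

with each $Q_i$ symmetric positive semidefinite. The objective need not be convex. Following [13], we call $X$ an *FW-set* if every quadratic function bounded below on $X$ attains its infimum there. The empty set counts as an FW-set.

Frank and Wolfe [6] proved that polyhedra are FW-sets. Luo and Zhang [12, Theorem 2] extended this to $m=1$, and showed that

$$\{x\in\Re^4:\ x_1^2\le x_3,\ x_2^2\le x_4\}\tag{1.2}$$

is not an FW-set. Another such set, from Belousov and Klatte [2], is

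$$\{x\in\Re^3:\ x_2^2\le x_1,\ x_3^2\le x_1+1\}.\tag{1.3}$$

Luo and Zhang also asked whether cubic objectives attain their finite infima on polyhedra. They do, by a theorem of Andronov, Belousov and Shironin [1]; see also [8].

We extract an obstruction from each example: a *product pair* from (1.2), and an *asymptote* of an intersection of boundaries from (1.3). Both are defined in Section 2. Our results are the following.

(1) For any $m$, every subsystem of $f_1\le0,\dots,f_m\le0$ defines an FW-set, whatever linear constraints are added, if and only if neither obstruction occurs (Theorem 1).

(2) For every $m\ge2$ there is a system of $m$ inequalities that does not define an FW-set, although all its proper subsystems do (Example 2).

(3) For $m=2$ and any given $P$, the set $X$ is an FW-set if and only if neither obstruction occurs within $P$. In that case every intersection of $X$ with a polyhedron is also an FW-set (Theorem 2).

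(4) For any $m$ and $P$, every cubic polynomial bounded below on a nonempty $X$ attains its infimum if and only if $\dim X\le2$ or $X$ agrees with a polyhedron outside a ball (Theorem 3).

Most earlier results give sufficient conditions. Kummer [10] treated sums of a compact set and a polyhedral cone. Conditions involving recession directions appear in [3, 15], and cubic objectives on non-polyhedral sets are studied in [14]. Lee, Li and Pham [11] recently extended the case $m=1$ to one convex polynomial constraint.

Two classifications are closer to ours. Martínez-Legaz, Noll and Sosa [13] characterize the FW-sets among sums of a compact set and a closed convex cone, a class that excludes paraboloids. They also show that flat asymptotes of a convex set itself govern attainment for quasi-convex objectives. Del Pia and Sommerfeld [5] classify rational convex quadratic regions in the mixed integer setting. With one integer variable their answer reduces to the continuous property, which they do not characterize.

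Section 2 introduces the obstructions, and Section 3 analyzes curves along which an unattained infimum is approached. Sections 4, 5 and 6 prove the three theorems. Section 7 concludes.

A *flat* is a nonempty affine subspace. The recession cone of a closed convex set $S$ is $\operatorname{rec}S$. A quadratic function is *semidefinite* if it is convex or concave, and *indefinite* otherwise. It is *irreducible* if it is not a product of two affine functions. For $J\subseteq\{1,\dots,m\}$ we put

$$Z_J=\{x\in\Re^n:\ f_i(x)=0\text{ for all }i\in J\}.$$

## 2 Two obstructions to attainment

As in Klee [9], a flat $A$ is an *asymptote* of a set $Z$ if $A$ and $Z$ are disjoint but at distance zero. The first lemma adapts [13, Proposition 2].

**Lemma 1** *If $P\cap Z_J$ has an asymptote $A$, then $\{x\in P: f_i(x)\le0,\ i\in J\}$ is not an FW-set.*

**Proof:** The quadratic function $\operatorname{dist}(x,A)^2-\sum_{i\in J}f_i(x)$ is positive on this set and has infimum zero. **Q.E.D.**

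We call $(f_i,f_j)$ a *product pair over $P$* if both of the following hold:

- $Q_ix$ takes infinitely many values on $P\cap Z_{\{i\}}$.
- There are $d,e\in\operatorname{rec}P$ with

$$Q_id=Q_ie=0,\quad q_i^Td=q_i^Te=0,\quad Q_jd=0,\quad q_j^Td<0,\quad Q_je\ne0.$$

The objective in the next proof is modeled on [12, Example 2].

**Lemma 2** *If $(f_i,f_j)$ is a product pair over $P$, then $\{x\in P: f_i(x)\le0,\ f_j(x)\le0\}$ is not an FW-set.*

**Proof:** The semialgebraic set $P\cap Z_{\{i\}}$ has finitely many path components, so $Q_ix$ is nonconstant along some path in it. Hence it contains points $p^\nu\to p$ with $Q_ip^\nu\ne Q_ip$. Write

$$f_i(x)=\|B(x-p)\|^2-\alpha(x),\qquad f_j(x)=\|B'x\|^2-\beta(x),$$

with $B=Q_i^{1/2}$, $B'=Q_j^{1/2}$ and $\alpha,\beta$ affine. Let $\rho_\nu=\|B(p^\nu-p)\|>0$. We may assume that $B(p^\nu-p)/\rho_\nu\to a$ and that $b=B'e$ is a unit vector. Put $\pi(x)=(a^TB(x-p))(b^TB'x)$. On the feasible set $\alpha\beta\ge\pi^2$, so

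$$f_0:=\alpha\beta-2\pi+1+\alpha\ \ge\ (\pi-1)^2+\|B(x-p)\|^2\ >\ 0.$$

For large $\nu$ we have $f_j(p^\nu+e/\rho_\nu)>0$. Choose $\sigma_\nu>0$ so that $f_j$ vanishes at $x^\nu=p^\nu+e/\rho_\nu+\sigma_\nu d$. Then $x^\nu\in P$ and $f_i(x^\nu)=0$. At these points $\alpha=\rho_\nu^2\to0$ and $\rho_\nu B'x^\nu\to b$. Thus $\alpha\beta\to1$, $\pi\to1$ and $f_0\to0$. **Q.E.D.**

**Example 1.** Neither obstruction implies the other. The system (1.3) has no product pair, but the plane $x_2=x_3$ is an asymptote of $Z_{\{1,2\}}$. The system $x_1^2+x_2^2\le1$, $x_3^2\le x_4$ is a product pair, but its set $Z_{\{1,2\}}$ has no asymptote. Indeed, an affine function tending to zero along a sequence that goes to infinity in this set can involve only $x_1$ and $x_2$, and the circle is compact.

We shall find asymptotes with the following observation.

**Lemma 3** *Let $h$ be an irreducible quadratic function with quadratic part $H$. Suppose that $H(e)=0$ and $\nabla H(e)^Tv=1$. For a dense set of points $x^0$ in the hyperplane $\{x:\nabla h(x)^Te=0\}$, the function $h$ is a nonzero constant on $x^0+\Re e$ and vanishes at points $x^0+\tau_\nu e+\epsilon_\nu v$ with $\tau_\nu\to+\infty$ and $\epsilon_\nu\to0$.*

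**Proof:** By irreducibility, the points with $h(x^0)\ne0$ are dense in the hyperplane. For each of them,

$$h(x^0+\tau e+\epsilon v)=h(x^0+\epsilon v)+\tau\epsilon.$$

Take $\tau=-h(x^0+\epsilon v)/\epsilon$, and let $\epsilon\to0$ with sign opposite to that of $h(x^0)$. **Q.E.D.**

Such vectors $e,v$ exist whenever $h$ is indefinite, since $H$ has a simple root on any segment at whose ends it has opposite signs.

## 3 Minimizing curves

In this section $f_0$ is quadratic, and its infimum over $X$ is zero and not attained.

We use two standard facts from real algebraic geometry [4, 7]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable $t$ is given, for large $t$, by a convergent Puiseux series in $1/t$, which may be differentiated termwise. Curves of constrained critical points are a familiar tool in polynomial optimization [7]. All statements below concern sufficiently large $t$.

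**Lemma 4** *There are a semialgebraic analytic curve $w(t)\in X$ and a linear function $y_1$, with $y_1(w(t))=\|w(t)\|_\infty=t$, that have the following properties. The value $\delta(t)=f_0(w(t))$ is positive and tends to zero, and $t\delta'/\delta$ has a finite negative limit. Let $E$ be the affine hull of the curve, and let $I$ index the $f_i$, $i\ge 1$, that vanish on the curve but not on all of $E$. Then there are semialgebraic $\lambda_i(t)\ge0$ with*

$$\nabla f_0(w)+\sum_{i\in I}\lambda_i\nabla f_i(w)=\delta'\,\nabla y_1,\tag{3.1}$$

*where gradients are taken within $E$.*

**Proof:** Cover $\Re^n$ by the $2n$ polyhedral cones on which $\|x\|_\infty$ is linear. The infimum of $f_0$ is still zero on the part $X'$ of $X$ lying in one of them. Let $y_1$ be the corresponding linear function.

The set $X'$ is convex and unbounded, so its slices $y_1=t$ are nonempty and compact. Let $w(t)$ be a semialgebraic selection of minimizers of $f_0$ on these slices. Minimizing sequences go to infinity, so $\liminf\delta=0$. The Puiseux expansion now gives the assertions about $\delta$.

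Every constraint of $X'$ outside $I$ is either strict at $w(t)$ or identically zero on $E$. The Fritz John conditions on $E\cap\{y_1=t\}$ therefore give nonnegative multipliers, not all zero, with

$$\lambda_0\nabla f_0(w)+\sum_{i\in I}\lambda_i\nabla f_i(w)=\mu\nabla y_1.$$

Taking the inner product with $w'(t)$ gives $\mu=\lambda_0\delta'$.

Suppose $\lambda_0=0$. Then the convex quadratic function $\sum\lambda_if_i$ has minimum zero on $E$. Its zero set is a flat containing the curve, hence equals $E$. Each $f_i$ with $\lambda_i>0$ is then affine on $E$. As it vanishes on the curve, it vanishes on $E$, contrary to the definition of $I$. So we may take $\lambda_0=1$ and select the other multipliers semialgebraically. **Q.E.D.**

From now on all functions are restricted to $E$. Along the curve, a nonzero affine function is asymptotic to a nonzero multiple of a power of $t$. By Gaussian elimination, the affine functions have a basis $y_1,\dots,y_N$ that is positive along the curve and satisfies

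$$y_{l+1}(w)/y_l(w)\to0\quad(1\le l<N),\qquad y_{k+1}\equiv1\quad\text{for some }k\ge1.$$

The nonconstant $y_l$ are coordinates on $E$. We call $y_1,\dots,y_k$ *large* and $y_{k+2},\dots,y_N$ *small*. Gradients are expressed in these coordinates, with $\partial_l=\partial/\partial y_l$. In estimates, $y_l$ means $y_l(w(t))$.

An affine function that is positive along the curve has a positive first nonzero coefficient in this basis. We can therefore fix $C>1$ so large that

$$K:=\{x\in E:\ y_l\ge Cy_{l+1}\ (l<N),\ y_N\ge0\}\subseteq P.\tag{3.2}$$

The point $w(t)$ satisfies these inequalities strictly. Let $D\subseteq\operatorname{rec}K$ consist of the directions $e$ whose small coordinates are zero and which satisfy $e_l>Ce_{l+1}$ for $l<k$ and $e_k>0$. Let $d$ be the first coordinate direction. Since $d=\lim w(t)/t$, we have $d\in\operatorname{rec}X$.

**Lemma 5** *Let $h$ be a semidefinite quadratic function vanishing on the curve, with quadratic part $H$. Suppose the first coordinate on which $h$ depends is a large coordinate $y_r$. Then $\partial_rh$ is a nonzero constant $a$, and*

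$$H(w)\sim-ay_r,\qquad \nabla h(w)=O(\sqrt{y_r}),\qquad y_l\,\partial_lh(w)=O(y_r)\quad(l\le k).$$

*In particular, $a<0$ if $h$ is convex.*

**Proof:** The coefficient of $y_r^2$ is zero, since that term would dominate along the curve. By semidefiniteness, row $r$ of the Hessian is zero. Thus $\partial_rh=a\ne0$, and $h(w)=0$ gives $H(w)\sim-ay_r$. The gradient bound follows from $\nabla H=O(\sqrt{|H|})$.

If row $l$ of the Hessian is zero, then $\partial_lh$ is constant, and it is zero for $l<r$. Otherwise $y_l$ occurs in a component of $\nabla h$, which forces $y_l=O(\sqrt{y_r})$. The last estimate follows in both cases. **Q.E.D.**

**Lemma 6** *Some $f_j$ with $j\in I$ depends on $y_1$. If there is no product pair over $P$, then every $f_i$ with $i\in I$ depends on a large coordinate.*

**Proof:** If no $f_j$ with $j\in I$ depends on $y_1$, then (3.1) gives $\partial_1f_0(w)=\delta'$. This is negative and tends to zero. Hence $f_0$ has no $y_1^2$ term and decreases linearly along the feasible ray $w(t)+\Re_+d$, which is impossible.

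Fix such a $j$, and suppose that some $f_i$ with $i\in I$ depends only on small coordinates. It is not affine on $E$, so $Q_iw(t)$ takes infinitely many values. It is also constant along $d$ and along every $e\in D$. By Lemma 5, $Q_jd=0$ and $q_j^Td<0$. Moreover, the quadratic part of $f_j$ is unbounded along the curve. Since $D$ spans the large coordinate directions, $Q_je\ne0$ for some $e\in D$. So $(f_i,f_j)$ is a product pair over $P$. **Q.E.D.**

Let $V$ be the linear span of the functions $f_i$, $i\in I$, on $E$. For $1\le r\le k+1$, let $V_r$ consist of the members of $V$ that do not depend on $y_1,\dots,y_{r-1}$. Every nonzero member of $V$ is irreducible, because it vanishes on the curve and no nonzero affine function does.

The next result is the main step. It shows that the large coordinates cannot all be eliminated in a regular way.

**Proposition 1** *Suppose there is no product pair over $P$. Then for some $r\le k$ none of the following holds:*

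*(i) $V_r=V_{r+1}$;*

*(ii) $V_r=\Re h\oplus V_{r+1}$ with $h\neq 0$ semidefinite;*

*(iii) $V_r=\Re h$, and $\partial_rh(w(t))$ has a finite nonzero limit.*

**Proof:** Assume that one of them holds for each $r\le k$. Consider the following statement.

> $S(r)$: There are a fixed $g\in f_0+V$, independent of $y_1,\dots,y_{r-1}$, and semialgebraic functions $\lambda_i(t)$, bounded below, such that $h_t:=\sum_{i\in I}\lambda_i(t)f_i\in V_r$ and the vector $\eta:=\nabla g(w)+\nabla h_t(w)$ satisfies
> $$\eta=O(\delta),\qquad y_l\eta_l=O(\delta)\quad(l\le k).\tag{3.3}$$

Lemma 4 gives $S(1)$. Suppose that $S(r)$ holds with $r\le k$.

*Step 1: the unbounded multipliers.* Let $U=\{i:\lambda_i\to+\infty\}$. The other multipliers converge. If $U\ne\emptyset$, let $y_l$ be the first coordinate occurring in some $f_i$ with $i\in U$. By Lemmas 5 and 6, the coefficient of the linear term $y_l$ in $h_t$ tends to $-\infty$. Hence $l\ge r$, and $f_i\in V_r$ for all $i\in U$.

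It follows that $\phi_t:=\sum_{i\notin U}\lambda_if_i$ lies in $V_r$. Add its limit to $g$, and subtract their limits from the multipliers outside $U$. This leaves $\eta$ unchanged and makes the coefficients of $\phi_t$ tend to zero.

*Step 2: $\partial_rg$ is constant.* Fix a point $w^0$ of the curve and put $\Delta=w-w^0$. Every quadratic function $\phi$ satisfies

$$\nabla\phi(w)^T\Delta=2\bigl(\phi(w)-\phi(w^0)\bigr)-\nabla\phi(w^0)^T\Delta.$$

For $\phi=g$ and $\phi=\phi_t$, the right side is $O(y_r)$. Also $\eta^T\Delta=O(y_r)$, because the first $r-1$ components of $\eta$ vanish. Since $f_i(w)=f_i(w^0)=0$, we have $\nabla f_i(w)^T\Delta=H_i(\Delta)\ge0$, where $H_i$ is the quadratic part of $f_i$. Consequently

$$\sum_{i\in U}\lambda_iH_i(\Delta)=O(y_r).$$

Lemmas 5 and 6 give $\nabla f_i(w)=o(H_i(\Delta))$, so $\lambda_i\nabla f_i(w)=o(y_r)$ for $i\in U$. We also have $\nabla\phi_t(w)=o(y_r)$. Therefore $\nabla g(w)=o(y_r)$, and no component of $\nabla g$ contains $y_r$. By symmetry of the Hessian, $\partial_rg$ is a constant $\gamma$.

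*Step 3: elimination of $y_r$.* In case (i) put $h=0$ and $\mu=0$. Otherwise define $\mu(t)\to0$ by $\phi_t-\mu h\in V_{r+1}$, and note that $\partial_rh(w)$ has a finite nonzero limit. The $r$th component of $\eta$ is

$$\eta_r=\gamma+\mu\,\partial_rh(w)+\sum_{i\in U}\lambda_i\,\partial_rf_i.$$

For $i\in U$, the derivatives $\partial_rf_i$ are nonpositive constants. Since $\eta_r\to0$, they all vanish and $\gamma=0$. Then (3.3) gives $\mu=O(\delta/y_r)$.

Replace $h_t$ by $h_t-\mu h\in V_{r+1}$. The multipliers remain bounded below, and $\eta$ changes by $-\mu\nabla h(w)$. As $\nabla h(w)=O(y_r)$, we still have $\eta=O(\delta)$. In cases (i) and (ii), Lemma 5 shows that all of (3.3) is preserved, so $S(r+1)$ holds.

*Step 4: the contradiction.* If case (iii) is used, we stop after Step 3. Then $V_{r+1}=\{0\}$ and $\nabla g(w)=\eta\to0$. Each component of $\nabla g$ is thus a linear form in the small coordinates. By symmetry of the Hessian, $g$ does not depend on the large ones. If case (iii) is never used, we reach $S(k+1)$.

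Either way, $\eta=O(\delta)$ and $\eta_1=\dots=\eta_k=0$. Now $g(w(t))=\delta(t)$, and $\nabla\phi(w)^Tw'=0$ for every $\phi\in V$. The small coordinates of $w'$ are $o(1/t)$. Hence

$$\delta'=\eta^Tw'=o(\delta/t),$$

contradicting Lemma 4. **Q.E.D.**

For $m=1$, case (ii) holds at $r=1$ and case (i) thereafter. This gives another proof of [12, Theorem 2].

## 4 Any number of convex quadratic constraints

We now show that every failure of attainment can be traced to a subsystem with one of the two obstructions.

**Theorem 1** *For convex quadratic functions $f_1,\dots,f_m$ on $\Re^n$, the following are equivalent.*

*(a) For every $J\subseteq\{1,\dots,m\}$ and every polyhedron $P$, the set $\{x\in P:f_i(x)\le0,\ i\in J\}$ is an FW-set.*

*(b) For every $J$, the set $\{x\in\Re^n:f_i(x)\le0,\ i\in J\}$ is an FW-set.*

*(c) No $Z_J$ has an asymptote, and there is no product pair over $\Re^n$.*

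**Proof:** Clearly (a) implies (b), and (b) implies (c) by Lemmas 1 and 2. Suppose (c) holds and (a) fails. Apply Section 3 to a failing subsystem. There is no product pair over $P$, since it would also be one over $\Re^n$.

If $V_l$ is spanned by semidefinite functions, Lemma 5 shows that $\partial_l$ maps $V_l$ into the constants. Its kernel is $V_{l+1}$, so (i) or (ii) holds at $l$. By Proposition 1 there is therefore a smallest $r\le k$ for which $V_r$ is not spanned by semidefinite functions.

Choose $J_0\subseteq I$ so that the $f_i$, $i\in J_0$, form a basis of a complement $W$ of $V_r$ in $V$. For each $l<r$ with $V_l\ne V_{l+1}$, take a member of $V_l$ whose $l$th partial derivative is 1, and subtract its component in $V_r$. This gives a basis of $W$ of the form

$$y_l-G_l(y_{l+1},\dots,y_N).$$

By back substitution, any values of the coordinates from $y_r$ onward can be completed to a point of $E\cap Z_{J_0}$.

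The $V_r$-components of the $f_i$, $i\in I\setminus J_0$, span $V_r$. Hence the component $h$ of some $f_j$ is indefinite. It is also irreducible. With $J=J_0\cup\{j\}$,

$$E\cap Z_J=E\cap Z_{J_0}\cap\{h=0\}.$$

Apply Lemma 3 in the coordinates from $y_r$ onward. It gives a line on which $h$ is a nonzero constant, and zeros of $h$ whose distance from that line tends to zero. Complete these zeros to points of $Z_J$. The flat in $E$ consisting of all points over the line is then an asymptote of $Z_J$. This contradicts (c). **Q.E.D.**

The next example shows that the size of $J$ in (c) cannot be bounded.

**Example 2.** Let $m\ge2$. In the variables $x_1,x_2,z_1,\dots,z_{m-1}$ put

$$h_0=x_1x_2-1,\qquad h_j=x_1^2+x_2^2+z_1^2+\dots+z_{j-1}^2-z_j\quad(1\le j<m).$$

For distinct, sufficiently small $\theta_1,\dots,\theta_m>0$, let

$$f_i=\sum_{j=0}^{m-1}\theta_i^{\,m-1-j}h_j.$$

Each $f_i$ is a strictly convex quadratic function of the other variables, minus $z_{m-1}$. So there is no product pair.

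Let $|J|=s$ with $1\le s<m$. Take divided differences of orders $0,\dots,s-1$ in the nodes $\theta_i$, $i\in J$. The equations of $Z_J$ then express each of $z_{m-s},\dots,z_{m-1}$ as a strictly convex quadratic function of all preceding variables.

Along a sequence going to infinity in $Z_J$, each of these $s$ variables dominates its predecessors. The equations of a flat approached by the sequence cannot involve them, and so that flat meets $Z_J$. By Theorem 1, every proper subsystem defines an FW-set, even with arbitrary linear constraints added.

The full system of equations is equivalent to $h_0=\dots=h_{m-1}=0$. Its solution set has the asymptote $x_1=0$. By Lemma 1, the $m$ inequalities together do not define an FW-set.

## 5 Two convex quadratic constraints case

Given linear constraints may cut an obstruction away, so that $X$ is an FW-set although Theorem 1(c) fails. For two quadratic constraints we can account for this exactly.

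**Theorem 2** *Let $P$ be a polyhedron and $X=\{x\in P:f_1(x)\le0,\ f_2(x)\le0\}$, with $f_1,f_2$ convex quadratic. The following are equivalent.*

*(a) The intersection of $X$ with every polyhedron is an FW-set.*

*(b) $X$ is an FW-set.*

*(c) $P\cap Z_{\{1,2\}}$ has no asymptote, and neither $(f_1,f_2)$ nor $(f_2,f_1)$ is a product pair over $P$.*

*In (c) it suffices to exclude two-dimensional asymptotes.*

**Proof:** As before, (a) implies (b) and (b) implies (c). Suppose that there is no product pair over $P$ and that (a) fails for a polyhedron $P'$. Apply Section 3 with $P\cap P'$ in place of $P$. We construct a two-dimensional asymptote.

By Lemmas 5 and 6, case (ii) holds at the first index and $\dim V_2\le1$. The index $r$ of Proposition 1 therefore satisfies $r\ge2$ and $V_r=V_2=\Re h$. Here $h$ is indefinite, its first coordinate is $y_r$, and $|\partial_rh(w)|$ tends to zero or infinity.

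Since $h$ is indefinite, both $f_1$ and $f_2$ occur in it with nonzero coefficients. One of them depends on $y_1$ and $h$ does not, so both depend on $y_1$. After scaling,

$$f_i=g_i-y_1\quad(i=1,2),\qquad h=\pm(g_1-g_2),$$

with $g_1,g_2$ convex and independent of $y_1$.

The function $h$ has no $y_r^2$ term, because $h(w)=0$. Write

$$h=y_rL-G,$$

where $L$ is a linear form and $G$ a quadratic form in $y_{r+1},\dots,y_N$, including $y_{k+1}=1$. Choose the sign of $h$ so that $L(w)>0$. Let $y_b$ be the first term of $L$. Then $b\ne k+1$.

Let $G_0$ be the part of $G$ involving only $y_{r+1},\dots,y_{b-1}$. Along the curve,

$$G-G_0=O(y_{r+1}y_b)=o(y_rL),\qquad G=y_rL.$$

Thus $G_0(p)>0$ at a sufficiently distant point $p$ of the curve, which we fix.

We claim that $h$ is a nonzero constant on some line $x^0+\Re e$ in $E$ and vanishes at points

$$x^\nu=x^0+\tau_\nu e+o(1)\in K,\qquad\tau_\nu\to+\infty.\tag{5.1}$$

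**Case 1.** $y_b$ is small. Let $p(\epsilon)$ be obtained from $p$ by setting the first $r$ coordinates to zero and multiplying $y_b,\dots,y_N$ by $\epsilon$. With $e=(C^{r-1},\dots,C,1,0,\dots,0)$,

$$h(p(\epsilon)+\tau e)=\tau\epsilon L(p)-G(p(\epsilon)).$$

Take $x^0=p(0)$. Then $h=-G_0(p)$ on $x^0+\Re e$. As $\epsilon\downarrow0$, the root $\tau$ tends to $+\infty$, and the resulting points lie in $K$.

**Case 2.** $y_b$ is large. Let $H$ be the quadratic part of $h$. For small $\epsilon>0$, the direction

$$(p_1,\dots,p_{b-1},\epsilon p_b,\dots,\epsilon p_k,0,\dots,0)\in D$$

has $H$-value close to $-G_0(p)<0$. The linear part of $L$ is positive on this direction, since $p$ is sufficiently distant. Multiplying its first $r$ coordinates by a large factor therefore gives a direction in $D$ with positive $H$-value.

Between these two directions lies a simple root $e\in D$ of $H$. Hence $\nabla H(e)^Tv=1$ for some $v$ with zero small coordinates. The hyperplane of Lemma 3 meets $p+\Re v$, so we can choose $x^0$ with small coordinates arbitrarily close to those of $p$. Since $e\in D$, the points supplied by Lemma 3 eventually lie in $K$. This proves the claim.

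As $h$ is constant on the line, the quadratic parts of $g_1$ and $g_2$ agree at $e$. Their common value is positive. Otherwise both Hessians would annihilate $e$, and $h$ would be invariant under translation by $e$. Then (5.1) would give $h(x^0)=0$.

Thus $g_1(x^\nu)$ grows like $\tau_\nu^2$, while $y_2(x^\nu)=O(\tau_\nu)$. Replace the first coordinate of $x^\nu$ by $g_1(x^\nu)$. For large $\nu$ this gives a point of $K\cap Z_{\{1,2\}}\subseteq P\cap Z_{\{1,2\}}$. These points approach the plane $x^0+\Re e+\Re d$. That plane misses $Z_{\{1,2\}}$, because $h$ is a nonzero constant on it. **Q.E.D.**

Whether sections of FW-sets by flats are FW-sets is left open in [13, Remark 3]. Theorem 2 answers this affirmatively for the regions it covers. When there are no linear constraints, the criterion becomes algebraic.

**Corollary 1** *The set $\{x\in\Re^n:f_1(x)\le0,\ f_2(x)\le0\}$ fails to be an FW-set if and only if one of the following holds.*

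- *The two functions form a product pair over $\Re^n$, in one of the two orders.*
- *There is $d\in\ker Q_1\cap\ker Q_2$, with $q_1^Td<0$ and $q_2^Td<0$, for which $h=(q_2^Td)f_1-(q_1^Td)f_2$ is indefinite and irreducible.*

**Proof:** If attainment fails and there is no product pair, the preceding proof gives such a $d$. Indeed, $h$ is indefinite and irreducible on $E$, and hence on $\Re^n$.

Conversely, Lemma 2 covers the first condition. Under the second, $h$ is invariant along $d$. Move the zeros supplied by Lemma 3 parallel to $d$ until $f_1=0$. Then $f_2=0$ as well, so $x^0+\Re e+\Re d$ is an asymptote of $Z_{\{1,2\}}$. Lemma 1 applies. **Q.E.D.**

**Example 3.** The Hessians alone do not decide the question. By Corollary 1, $\{x_2^2\le x_1,\ x_3^2\le x_1+\gamma\}$ is an FW-set exactly when $\gamma=0$.

The polyhedron also matters. In the variables $x,y,u,z$, take the convex functions

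$$f_1=2(x^2+y^2+u^2)-z,\qquad f_2=f_1+yu-x^2,$$

which form no product pair. For $P=\{0\le u\le1\}$, the plane $x=1$, $u=0$ is an asymptote of $P\cap Z_{\{1,2\}}$.

For $P=\{1\le u\le2\}$, every sequence going to infinity in $P\cap Z_{\{1,2\}}$ has $|x|\to\infty$, $y/|x|\to\infty$ and $z/y\to\infty$. A flat approached by it can constrain only $u$, and therefore meets $P\cap Z_{\{1,2\}}$. So $X$ is an FW-set for the second slab but not for the first.

## 6 Cubic objective function

The theorem of [1] allows cubic objectives, and that of [12] allows a convex quadratic constraint. We show that, from dimension three on, the two extensions can be combined only when the curved part of the boundary is bounded.

**Theorem 3** *Let $X$ be a nonempty set of the form (1.1), with any $m$. Every polynomial of degree at most three that is bounded below on $X$ attains its infimum there if and only if $\dim X\le2$ or $X$ agrees with a polyhedron outside some ball.*

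**Proof:** *Sufficiency.* If $X$ agrees with a polyhedron outside a ball, it is the union of a compact set and finitely many polyhedra. On each polyhedron we use [1]: a polynomial of degree at most three that is bounded below on a nonempty polyhedron attains its infimum.

In the remaining case $X$ is two-dimensional, unbounded and not polyhedral. One constraint is then $y\ge x^2$ in suitable coordinates on its plane. Hence

$$X=\{(x,y):x\in T,\ y\ge\phi(x)\},$$

where $T$ is a closed interval and $\phi\ge x^2$ is a maximum of finitely many polynomials of degree at most two. The part $|x|\le M$ is polyhedral outside a ball. By symmetry it suffices to treat a tail $x\ge M$ contained in $T$, on which $\phi$ is a polynomial of degree two.

Write $f_0=ay^3+a_1(x)y^2+a_2(x)y+a_3(x)$ with $\deg a_j\le j$. Boundedness implies that the first of $a,a_1,a_2$ that is not identically zero, if any, is positive for large $x$. It follows that $\partial f_0/\partial y\ge0$ on the tail for large $M$, unless $a=0$ and $a_1$ is a positive constant.

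The minimum over $y$ is thus attained at $\phi(x)$ or, in the exceptional case, at $\max\{\phi(x),-a_2(x)/(2a_1)\}$. Either expression is a polynomial for large $x$. The problem reduces to minimizing a univariate polynomial on a closed half-line, where a finite infimum is attained.

*Necessity.* Work in the affine hull of $X$, of dimension $n\ge3$, and suppose $X$ does not agree with a polyhedron outside any ball. Choose a representation (1.1) with $m$ minimal. Then $m\ge1$ and $X$ is unbounded. Every $d\in\operatorname{rec}X$ satisfies $Q_id=0$ and $q_i^Td\le0$.

**Case 1.** $q_i^Td=0$ for some $i$ and some nonzero $d\in\operatorname{rec}X$. Constraint $i$ is not redundant. Join an interior point of $X$ to a point violating only that constraint. The segment meets $Z_{\{i\}}$ at a point $p$ near which $Z_{\{i\}}$ is a smooth hypersurface contained in $X$.

If $Q_ix$ were constant on this hypersurface near $p$, then $f_i$ would vanish on a hyperplane. The set $\{f_i\le0\}$ would be polyhedral, contrary to minimality. So there are $p^\nu\to p$ in $X\cap Z_{\{i\}}$ with $Q_ip^\nu\ne Q_ip$.

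Define $B,\alpha,\rho_\nu,a$ as in Lemma 2, and let $u$ be a linear function with $u(d)=1$. On $X$,

$$f_0:=\alpha u^2-2u\,a^TB(x-p)+1+\alpha\ \ge\ \|uB(x-p)-a\|^2+\|B(x-p)\|^2\ >\ 0.$$

This polynomial has degree at most three and tends to zero at the feasible points $p^\nu+d/\rho_\nu$.

**Case 2.** $q_i^Td<0$ for all $i$ and all nonzero $d\in\operatorname{rec}X$. Fix such a $d$, and add to $P$ the valid inequality $q_1^Tx+c_1\le0$.

We first show that some direction in $\operatorname{rec}P$ lies outside some $\ker Q_i$. Suppose not. Then $\operatorname{rec}X$ is cut out of $\operatorname{rec}P$ by the inequalities $q_i^Te\le0$. If $e\in\operatorname{rec}P\setminus\operatorname{rec}X$, the segment from $d$ to $e$ leaves $\operatorname{rec}X$ at a point where one of these inequalities is tight. That point must be zero. Then $e$ is a negative multiple of $d$, contradicting $q_1^Te\le0$.

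Hence $\operatorname{rec}P=\operatorname{rec}X$, and on this cone $q_i^Te\le-\kappa\|e\|$ for some $\kappa>0$ and all $i$. Since $P$ is a polytope plus this cone, $P\setminus X$ is bounded. This was excluded.

Now use coordinates $x=(\xi,z)$ with $d=(0,1)$. Then

$$X=\{(\xi,z):\xi\in P',\ z\ge\phi(\xi)\},$$

where $P'$ is a polyhedron of dimension $n-1\ge2$ and $\phi$ is a maximum of finitely many convex quadratic or affine functions. By what we just proved, some $e\in\operatorname{rec}P'$ has $Q_i(e,0)\ne0$ for some $i$.

Take $\xi^0$ interior to $P'$ and $v$ linearly independent of $e$. For large $\tau$, the points

$$\xi(\tau)=\xi^0+\tau e+v/\tau,\qquad z(\tau)=\phi(\xi(\tau))$$

are feasible, and $z(\tau)$ grows quadratically. Along some sequence $\tau\to\infty$, a fixed constraint $f_i$ with $Q_i(e,0)\ne0$ is therefore active.

Write $f_i=\|Bx\|^2-\alpha$ with $B=Q_i^{1/2}$, and put $a=B(e,0)\ne0$. Let $u$ be an affine function of $\xi$ with $u(\xi(\tau))=1/\tau$. On $X$,

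$$f_0:=\alpha u^2-2u\,a^TBx+\|a\|^2+u^2\ \ge\ \|uBx-a\|^2+u^2\ >\ 0.$$

This polynomial has degree at most three. Along our sequence the first inequality is an equality, $u\to0$ and $uBx\to a$. So its infimum is zero and is not attained. **Q.E.D.**

## 7 Conclusions

For every nonempty region (1.1) with $m\le2$, the largest degree up to which attainment is guaranteed is now determined. Linear objectives attain their finite infima by [12, Corollary 2]. Theorems 2 and 3 decide degrees two and three. Degree four fails on every unbounded region of dimension at least two, since such a region contains a half-strip on which the familiar polynomial $(x_1x_2-1)^2+x_1^2$, in suitable coordinates, has infimum zero. On bounded regions and on intervals, all degrees are allowed.

For a single region with three or more nonlinear constraints, the cubic criterion is still exact, but Theorem 1 gives only a sufficient condition for quadratic objectives. The reason is that one nonlinear constraint can cut away an obstruction formed by others. We leave open whether an exact criterion results from looking only at obstructions that survive on the boundary of the region and of its intersections with polyhedra.
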